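# The Minimax Delay of Universal Changepoint Detection of Quantum Observables

Claude

*Autonomous unpublished manuscript*

## Abstract

A measurement device observes a stream of $d$-qubit systems without knowing which observables will be monitored. A separate detector, which sees only the classical record, must raise an alarm soon after the mean of one of its observables moves from at most $0$ to at least $\varepsilon$. We determine, up to absolute constants, the smallest delay that this architecture can guarantee for observables of norm at most one. Let $N=2^d$ and $L=\log(1/\alpha)$, where a false alarm by time $2/\alpha$ may have probability at most $1/2$. We assume $\varepsilon\le1/8$, $\alpha\le(\varepsilon/N)^8$, and at most $\min\{1/\alpha,e^N\}$ observables. If the pre-change state is constant and the device adaptively measures at most $k$ systems at a time, the minimax delay is of order
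$$
\frac{L}{\varepsilon^2}+\Big(\frac{NL}{\varepsilon^2}\Big)^{2/3}+\frac1{\varepsilon^2}\min\Big\{\frac{NL}{\sqrt k},\ \frac{N^{3/2}\sqrt L}{k^{1/4}}\Big\}.
$$
Classical shadows are therefore optimal among single-copy devices exactly when $L=O(N)$. With unlimited quantum memory, adaptivity gains at most a constant factor. We also find the minimax delay of non-adaptive devices and, up to a factor $\log(1/\varepsilon)$, the minimax delay when the pre-change state may drift arbitrarily.

## 1 Introduction

### 1.1 Motivation

Zecchin, Simeone and Ramdas [1] divide quantum changepoint detection between two parties. A *universal* measurement device turns a stream of quantum systems into a classical record, and is not told which observables matter. A detector reads the record and watches for the mean of one of its observables to become positive. Their protocol, eSCD, feeds classical shadows [2] into e-detectors [3]. Its efficiency is analyzed relative to other bets on the same shadow estimates, and its loss relative to a device that knows the observables is assessed numerically.

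This leaves open how much delay universality itself costs. A device has two resources that classical shadows do not use: it can adapt to earlier outcomes, and it can measure several systems jointly. Either might remove a loss that, for shadows, is exponential in the number of qubits. The usual limit $\alpha\to0$ at fixed dimension cannot settle the question, because the answer depends on how $\log(1/\alpha)$ compares with powers of the dimension. We therefore seek bounds that are tight in all parameters at once.

### 1.2 Related Work

The optimal first-order delay is known for two given quantum states [4], and for a given pre-change state with an unknown post-change state [5]. In both cases the dimension is fixed and the device knows the pre-change state. The classical theory goes back to [6, 7], and [8] treats bounded means. Our reduction from delay to relative entropy is a variant of the window argument in [7].

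Classical shadows with joint measurements were studied in [9, 10, 11]. For arbitrary bounded observables, [10] gives sample complexity $O(N^{2/3}\varepsilon^{-4/3}+\varepsilon^{-2})$ at constant confidence, and [12] concerns the corresponding lower bound. The exponent $2/3$ in the dimension is thus not new. Amplifying that upper bound multiplies it by $L$, whereas our dimension term grows as $L^{2/3}$. Our block measurement is a Gaussian form of the quasi-purification measurement of [11], and a Gaussian joint measurement also appears in [13]. We analyze it through an exact exponential identity.

Keskin, Luo, Majid and Radzihovsky [14] bound the Fisher information of a block measurement, and convert it to mutual information by the log-Sobolev comparison of [15]. We use both steps. They bound what a record reveals about an unknown state. For a constant pre-change state we need more, namely the evidence available to a detector that already knows the direction of the change, after the device has exploited what it learned.

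For single-copy state certification at constant confidence, adaptivity does not improve the rate $N^{3/2}/\varepsilon^2$ [16]. The expression $N^{3/2}/(k^{1/4}\varepsilon^2)$ appears in [17] as a non-adaptive certification lower bound for very small $\varepsilon$. In our problem adaptivity does help, beyond a threshold on $L$. The measurement basis that we learn is that of an estimated symmetric logarithmic derivative, a standard choice in local estimation [18].

### 1.3 Contributions

Under the parameter restrictions (3) below, we prove the following.

- **Minimax delay.** We give matching upper and lower bounds for every block size $k$, for non-adaptive devices and for adaptive devices with a constant pre-change state (Theorem 1). For drifting pre-change states, the adaptive bounds match when $L\le N^2$ and otherwise differ by at most a factor of order $\log(1/\varepsilon)$.
- **An optimal adaptive device.** When $k<N^2$ and $L>N\sqrt k$, a device can use a basis that is only weakly correlated with the change. Its evidence then grows quadratically in the number of systems, well before tomography is possible.
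- **A limit on adaptivity.** A transport inequality shows that no adaptive $k$-copy device gains evidence faster (Proposition 3).
- **Optimality of eSCD.** With joint Clifford measurements and a constant bet, eSCD is optimal up to constants among single-copy devices for $L\le N$, and for $L\le N^2$ under drift. The first statement holds even if only the average run length is constrained (Theorem 2).

Section 2 states the problem. Section 3 gives the protocols and the main results, Section 4 compares them with eSCD and matched measurements, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Definition

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms, and $\mathrm{KL}$ and $D$ for classical and quantum relative entropy. The constants $C,c>0$, and those hidden in $\lesssim$ and $\asymp$, are absolute.

*1) Changepoint Model:* The detector holds at most $n$ Hermitian $N\times N$ matrices $O_i$ with $\|O_i\|\le1$, where $N=2^d\ge 2$. They define the sets of states
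$$
\mathcal S_0=\{\rho:\max_i\operatorname{Tr}(\rho O_i)\le0\},\qquad \mathcal S_1=\{\rho:\max_i\operatorname{Tr}(\rho O_i)\ge\varepsilon\},
$$
both assumed nonempty. The stream is a product of states $\rho^t$, with $\rho^t\in\mathcal S_0$ for $t<\nu$ and $\rho^t=\rho_1\in\mathcal S_1$ for $t\ge\nu$. In the *stationary* model, all pre-change states equal one unknown $\rho_0$. In the *drifting* model, they form an arbitrary sequence in $\mathcal S_0$. The first is the main model of [1], whose false-alarm guarantee also covers the second.

*2) Universal Measurement Device:* A $k$-copy device cuts the stream into consecutive blocks of at most $k$ systems, applies one POVM to each block, and reports the outcome. Only classical information passes between blocks. An *adaptive* device chooses each block length and POVM from a random seed and the earlier outcomes. A *non-adaptive* device uses the seed alone. The model of [1] is $k=1$. For $k=\infty$, an adaptive device may be any sequence of instruments with unlimited quantum memory. The device may know $N,k,\varepsilon,\alpha$. It does not know the observables and receives no feedback from the detector.

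*3) Detection:* The record $H^t$ consists of the seed and the outcomes reported by time $t$. A detector is a stopping time $T$ for this record, chosen with knowledge of the observables.

*4) Performance Measures:* We use Lorden's delay [6],
$$
\tau^*(\rho_1)=\sup\ \operatorname{ess\,sup}\ \mathbb E\big[(T-\nu+1)_+\mid H^{\nu-1}\big],\tag{1}
$$
where the supremum is over $\nu\ge1$ and the admissible pre-change sequences. False alarms are constrained by
$$
\mathbb P[T\le2/\alpha]\le1/2\quad\text{for every admissible stream without a change.}\tag{2}
$$
The *minimax delay* is
$$
\mathcal T_k=\inf_{k\text{-copy devices}}\ \sup_{\{O_i\}}\ \inf_{T\text{ satisfying (2)}}\ \sup_{\rho_1\in\mathcal S_1}\tau^*(\rho_1).
$$
Throughout, $L=\log(1/\alpha)$ and
$$
0<\varepsilon\le1/8,\qquad \alpha\le(\varepsilon/N)^8,\qquad 1\le n\le\min\{1/\alpha,e^N\}.\tag{3}
$$
The condition on $\alpha$ makes the false-alarm time much longer than the delay. It implies $L\ge22$.

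Constraint (2) implies the average run length (ARL) requirement $\mathbb E[T]\ge1/\alpha$ of [1], and any e-detector with threshold $4/\alpha$ satisfies it. We prefer (2) because the ARL can be met vacuously (compare [19]). For a single observable $O$, a device could draw an observable from a finite net and measure it forever. The detector could stop at time 1 unless the draw is the net point nearest to $O$, and otherwise use a threshold high enough to restore the mean. Theorem 2 gives a lower bound that holds even when this is allowed.

## 3 Minimax-Optimal Universal Changepoint Detection

We first describe one block measurement and the estimates it yields. We then build three protocols from it and state their guarantees.

### 3.1 Measurement Policy Based on Gaussian Block Measurements

Fix a block length $b$. For a partition $\lambda$ of $b$ with $\ell=\ell(\lambda)\le N$ rows, let $\Pi_\lambda$ be the corresponding Schur–Weyl projector on $(\mathbb C^N)^{\otimes b}$. Let $\gamma_\ell$ be the law of $W=GG^\dagger$, where $G$ is an $N\times\ell$ matrix of independent standard complex Gaussians. Wick's formula and Jucys' identity [20] give
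$$
\int W^{\otimes b}\,d\gamma_\ell=\sum_{g\in S_b}\ell^{\,\mathrm{cycles}(g)}g,\qquad
\Pi_\lambda\int W^{\otimes b}\,d\gamma_\ell=c_\lambda\Pi_\lambda,\qquad c_\lambda=\prod_{(i,j)\in\lambda}(\ell+j-i)>0.
$$
Since $\Pi_\lambda$ commutes with $W^{\otimes b}$, the formula
$$
\mathcal M(\lambda,dW)=c_\lambda^{-1}\,\Pi_\lambda W^{\otimes b}\,\gamma_\ell(dW)\tag{4}
$$
defines a POVM. For $b=1$ it is the uniform rank-one POVM together with an independent radius.

**Proposition 1.** *For every Hermitian $A\prec I$,*
$$
\sum_\lambda\int e^{\operatorname{Tr}(AW)}\det(I-A)^{\ell(\lambda)}\,\mathcal M(\lambda,dW)=\big((I-A)^{-1}\big)^{\otimes b}.
$$

Taking $(I-A)^{-1}=I+\zeta O$ with $0\le\zeta<1$ gives, for any $O$ chosen after the measurement, a statistic with the same mean as the product of $b$ bets on direct measurements of $O$.

### 3.2 Detection: State Estimates and the Non-Adaptive Protocol

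Apply (4) to $m/b$ consecutive blocks and set
$$
\hat\rho=\frac1m\sum_j(W_j-\ell_jI).
$$
Call $\hat\rho$ *regular* if $\sum_j\ell_j\le100m/\sqrt b$.

**Proposition 2.** *Let the $m$ systems be in a product state whose factors have average $\bar\rho$. For Hermitian $A$, put $v(A)=2\operatorname{Tr}(\bar\rho A^2)+100\operatorname{Tr}(A^2)/\sqrt b$. For $x>0$,*
$$
\mathbb P\Big[\hat\rho\text{ is regular and }\operatorname{Tr}\big(A(\hat\rho-\bar\rho)\big)>2\sqrt{v(A)x/m}+2\|A\|x/m\Big]\le e^{-x}.
$$
*If all factors equal $\rho$, then $\mathbb E\hat\rho=\rho$, $\operatorname{Var}\operatorname{Tr}(A\hat\rho)\le v(A)/m$, and $\hat\rho$ is regular with probability at least $0.98$.*

Both propositions are proved in Appendix A. We say that the *shadow test fires* if $\hat\rho$ is regular and $\max_i\operatorname{Tr}(O_i\hat\rho)\ge\varepsilon/2$. Suppose that
$$
x\ge1\quad\text{and}\quad m\ge C\,(1+N/\sqrt b)\,x/\varepsilon^2.\tag{5}
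$$
By the tail bound, the test fires with probability at most $ne^{-x}$ on any product of states in $\mathcal S_0$. By Chebyshev's inequality, it fires with probability at least $0.9$ on $\rho_1^{\otimes m}$.

**Protocol 1.** Let $b=\min\{k,\lceil(NL/\varepsilon^2)^{2/3}\rceil\}$, and let $m$ be the least multiple of $b$ satisfying (5) with $x=3L$. The device applies (4) to every block. The detector cuts time into frames of length $m$ and stops when the shadow test fires on a frame.

### 3.3 Adaptive Protocol for a Stationary Pre-Change State

Assume $k<N^2$ and $L>N\sqrt k$. Let $m$ be the least multiple of $k$ with
$$
m\ge C_0\,\varepsilon^{-2}\big(L+N^{3/2}\sqrt L/k^{1/4}\big),
$$
and put
$$
\beta=\frac{N^3}{m\sqrt k},\qquad \eta=\frac{C_1\sqrt\beta}{N},\qquad \delta=\sqrt{6L/m}.
$$
Here $C_1$, and then $C_0$, are chosen sufficiently large. For distributions on $N$ points, define the metric $h$ by
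$$
h(p,q)^2=\sum_i\big(\sqrt{p_i+1/N}-\sqrt{q_i+1/N}\big)^2.
$$

**Protocol 2.** Frames have length $3m$. The first $12N^2$ frames are for calibration and use (4) with $b=1$. Let $\hat\sigma$ be the state nearest in $\|\cdot\|_2$ to the estimate formed from all of them. The detector stops if the shadow test fires on a calibration frame, or if $\max_i\operatorname{Tr}(O_i\hat\sigma)>\varepsilon/2$ when calibration ends.

Each later frame has three stages of $m$ systems.

1. With $b=k$, form $\hat\rho$. Choose a state $\tilde\rho$ such that
$$
\tfrac12(\tilde\rho+\eta I)\preceq\hat\rho+\eta I\preceq\tfrac32(\tilde\rho+\eta I),\tag{6}
$$
or any state if none exists. Put $\Omega=\hat\sigma+\tilde\rho+I/N$ and $\mathcal L(Y)=(\Omega Y+Y\Omega)/2$.
2. With $b=k$, form a fresh estimate $\hat\rho'$. Put $A=\mathcal L^{-1}(\hat\rho'-\hat\sigma)$.
3. Measure each system in an eigenbasis of $A$. Let $\hat p$ be the empirical distribution, and let $q$ be the distribution that $\hat\sigma$ gives in this basis.

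The detector stops if $h(\hat p,q)\ge2\delta$. No choice made by the device involves the observables.

### 3.4 Adaptive Protocol for Drifting Pre-Change States

Under drift there is no reference state to learn. Instead, the device discards a measurement whenever that measurement agrees with its current estimate.

Assume $k<N^2$. Let $\mathcal C$ be an $(\varepsilon/20)$-net of the states in trace norm. Let $\mathcal A$ be an $(\varepsilon/20)$-net of the Hermitian unit ball in operator norm. By the volume bound, both can have size at most $K=(60/\varepsilon)^{N^2}$. Each $\kappa\in\mathcal C$ has its own pointer into a cyclic list of $\mathcal A$. Let $m$ be the least multiple of $k$ with
$$
m\ge C_0\,\varepsilon^{-2}\big(L+N^3\log(1/\varepsilon)/\sqrt k\big).
$$

**Protocol 3.** Each frame has three stages of $m$ systems.

1. With $b=k$, form $\hat\rho$, and let $\kappa\in\mathcal C$ be nearest to it in trace norm.
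2. On each system, measure the observable $A$ indicated by the pointer of $\kappa$. Call the frame *confirmed* if the mean outcome is at least $\operatorname{Tr}(A\kappa)-\varepsilon/4$. If so, advance that pointer.
3. With $b=k$, form a fresh estimate.

The detector calls $\kappa$ *suspect* if $\max_i\operatorname{Tr}(O_i\kappa)\ge3\varepsilon/4$. It stops if $\kappa$ is suspect, the frame is confirmed, and the shadow test fires in stage 3.

### 3.5 Theoretical Guarantees

**Theorem 1 (Minimax Delay).** *Assume (3), let $k\in\{1,2,\dots,\infty\}$, and put*
$$
B=\frac L{\varepsilon^2}+\Big(\frac{NL}{\varepsilon^2}\Big)^{2/3}.
$$

*(a) For non-adaptive devices, in either model,*
$$
\mathcal T_k\asymp B+\frac{NL}{\sqrt k\,\varepsilon^2}.
$$

*(b) For adaptive devices in the stationary model,*
$$
\mathcal T_k\asymp B+\frac1{\varepsilon^2}\min\Big\{\frac{NL}{\sqrt k},\ \frac{N^{3/2}\sqrt L}{k^{1/4}}\Big\}.
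$$

*(c) For adaptive devices in the drifting model,*
$$
B+\frac{N\min\{L,N^2\}}{\sqrt k\,\varepsilon^2}\ \lesssim\ \mathcal T_k\ \lesssim\ B+\frac{N\min\{L,N^2\log(1/\varepsilon)\}}{\sqrt k\,\varepsilon^2}.
$$

*All lower bounds hold already for a single observable.*

Appendix B shows that Protocols 1–3 attain the upper bounds. The lower bounds, proved in Appendix D, use a change in a random direction. Let $Z$ be a traceless diagonal matrix with entries $\pm1$, let $U$ be Haar distributed on $SU(N)$, and put
$$
O_U=UZU^\dagger,\qquad \rho_U=(I+\theta O_U)/N,\qquad 0<\theta\le1/2.
$$

**Proposition 3 (Evidence in a Window).** *Let a $k$-copy device, $k<\infty$, measure at most $m$ systems. Let $P_U$ and $P_0$ be the laws of its record when every system has state $\rho_U$ or $I/N$, respectively. Put $\bar P=\mathbb E_UP_U$ and $\Gamma=\theta^2m\sqrt k/N$. Then $\mathrm{KL}(P_U\|P_0)\le m\theta^2$ for every $U$, and*
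$$
\mathbb E_U\mathrm{KL}(P_U\|\bar P)\le32\,\Gamma,\qquad
\mathbb E_U\mathrm{KL}(P_U\|P_0)\le36\,\Gamma+576\,\Gamma\,\frac{m\theta^2}{N^2}.
$$
*For a non-adaptive device, the last term can be dropped.*

The proof is in Appendix C. The last term measures the value of adaptivity. The device learns $O(\Gamma)$ nats about a direction with order $N^2$ parameters, and this buys a fraction $O(\Gamma/N^2)$ of the matched evidence $m\theta^2$.

The next result, proved in Appendix E, uses the device model and the ARL criterion of [1].

**Theorem 2 (Lower Bound under ARL Control).** *Assume (3). In the stationary model, replace (2) by the weaker requirement that $\mathbb E_{\rho_0}[T]\ge1/\alpha$ for all $\rho_0\in\mathcal S_0$. Then, for adaptive single-copy devices, $\mathcal T_1\gtrsim\min\{NL,N^2\}/\varepsilon^2$.*

## 4 Comparison with eSCD and Matched Measurements

Run eSCD with joint Clifford measurements, uniform weights, threshold $4/\alpha$, and the constant bet $\zeta=\varepsilon/(8N)$. It satisfies (2) in both models. Its estimates obey $|\hat o|\le3N$ and $\mathbb E\hat o^2\le3\operatorname{Tr}(O^2)+1\le4N$ [2]. After the change, some observable therefore has
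$$
\mathbb E\log(1+\zeta\hat o)\ge\zeta\varepsilon-4N\zeta^2=\varepsilon^2/(16N).
$$
Wald's identity bounds the delay by $16N(\log(4n/\alpha)+1)/\varepsilon^2\lesssim NL/\varepsilon^2$. Theorems 1 and 2 now give the following.

**Corollary 1.** *Under (3), this version of eSCD is minimax optimal up to constants among non-adaptive single-copy devices. It is optimal among all single-copy devices when $L\le N$ in the stationary model, under either false-alarm criterion, and when $L\le N^2$ in the drifting model under (2). In the stationary model under (2), with $L>N$, its worst-case delay exceeds the optimum by a factor of order $\min\{\sqrt{L/N},N\}$.*

A device that knows a single observable has worst-case delay of order $L/\varepsilon^2$. Dividing Theorem 1 by this benchmark gives the price of universality.

| Device and model | Range | Order of the price |
|---|---|---|
| Single-copy, non-adaptive | all $L$ | $N$ |
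| Single-copy, adaptive, stationary | $L\le N$ | $N$ |
| | $N\le L\le N^3$ | $\sqrt{N^3/L}$ |
| | $L\ge N^3$ | $1$ |
| Single-copy, adaptive, drifting | $L\le N^2$ | $N$ |
| | $L\ge N^3\log(1/\varepsilon)$ | $1$ |
| Unlimited memory, either model | all $L$ | $1+(N^2\varepsilon^2/L)^{1/3}$ |

## 5 Conclusion

For arbitrary bounded observables and single-copy measurements, the factor $2^d$ paid by classical shadows is unavoidable unless the required false-alarm time is doubly exponential in $d$. Below that scale, joint measurements reduce it and adaptivity does not.

We have not closed the factor $\log(1/\varepsilon)$ in Theorem 1(c), and the constants are not optimized. Protocol 3 uses tables of size exponential in $N^2$, so it establishes a statistical limit only. The minimax delay for structured families, such as local observables with single-qubit measurements, is not addressed here.

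## Appendix A: Proofs of Propositions 1 and 2

**Proposition 1.** Put $Q=(I-A)^{-1/2}$. By a Gaussian change of variables, $e^{\operatorname{Tr}(AW)}\det(I-A)^\ell\gamma_\ell(dW)$ is the law of $QWQ$ for $W\sim\gamma_\ell$. The term indexed by $\lambda$ therefore equals
$$
c_\lambda^{-1}Q^{\otimes b}\,\Pi_\lambda\Big(\int W^{\otimes b}d\gamma_\ell\Big)Q^{\otimes b}=\Pi_\lambda(Q^2)^{\otimes b}.
$$
Summing over $\lambda$ proves the claim. ∎

**Proposition 2.** For $|u|\le1/2$, we have $\log(1-u)\ge-u-u^2$ and $(1-u)^{-1}\le1+u+2u^2$. The blocks are independent. For $0<s\le1/(2\|A\|)$, applying Proposition 1 to $sA$ in each block gives
$$
\mathbb E\exp\Big(sm\operatorname{Tr}(A\hat\rho)-s^2\operatorname{Tr}(A^2)\sum_j\ell_j\Big)\le\prod_t\operatorname{Tr}\big(\rho^t(I-sA)^{-1}\big)\le e^{sm\operatorname{Tr}(\bar\rho A)+2s^2m\operatorname{Tr}(\bar\rho A^2)}.
$$
Hence
$$
\mathbb E\big[\mathbf 1_{\rm regular}\,e^{sm\operatorname{Tr}(A(\hat\rho-\bar\rho))}\big]\le e^{s^2mv(A)}.
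$$
Markov's inequality with $s=\min\{\sqrt{x/(mv(A))},\,1/(2\|A\|)\}$ gives the tail bound.

Now let all factors equal $\rho$, and put $Y=\operatorname{Tr}(A(W-\ell I))$ for one block. Expanding Proposition 1 to second order in $s$ gives
$$
\mathbb EY=b\operatorname{Tr}(\rho A),\qquad \operatorname{Var}Y=\mathbb E[\ell]\operatorname{Tr}(A^2)+2b\operatorname{Tr}(\rho A^2)-b\operatorname{Tr}(\rho A)^2.
$$
The label $\lambda$ has the weak Schur sampling distribution $\operatorname{Tr}(\Pi_\lambda\rho^{\otimes b})$, which satisfies $\mathbb E[\ell]\le2\sqrt b$ for every $\rho$ [10, 11]. This gives the variance bound and, by Markov's inequality, the probability of regularity. ∎

## Appendix B: Proof of the Upper Bounds in Theorem 1

Suppose frames have length $M$, and every frame lying wholly after the change ends in an alarm with probability at least $1/2$, given any earlier record without an alarm. Then (1) is at most $3M$. It therefore suffices to check this property and (2). At most $2/\alpha$ frames end by time $2/\alpha$.

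### B.1 Protocol 1

Each post-change frame fires with probability at least $0.9$. In either model, the probability in (2) is at most $(2/\alpha)n\alpha^3\le2\alpha$. The frame length satisfies
$$
m\lesssim b+\frac L{\varepsilon^2}+\frac{NL}{\sqrt b\,\varepsilon^2}\lesssim B+\frac{NL}{\sqrt k\,\varepsilon^2}.
$$
This proves the upper bound in (a). It also proves those in (b) and (c) when $k\ge N^2$, that in (b) when $L\le N\sqrt k$, and that in (c) when $L\le N^2\log(1/\varepsilon)$.

### B.2 Protocol 2

Here $k<N^2$ and $L>N\sqrt k$, so $m\ge C_0N^2/\varepsilon^2\ge N\sqrt k$. Rounding $m$ to a multiple of $k$ at most doubles it, so $m$ has the required order. Moreover,
$$
\sqrt\beta\le N/\sqrt k,\qquad \beta/N^2\le\varepsilon^2/C_0,\qquad \delta^2\le6\varepsilon^2/C_0.\tag{7}
$$

If $\hat p$ is the empirical distribution of $m$ samples from a distribution $p$ on $N$ points, then $\mathbb E\,e^{m\mathrm{KL}(\hat p\|p)/2}\le2^{N-1}$ [21]. Also, $h(\hat p,p)^2\le\sum_i(\sqrt{\hat p_i}-\sqrt{p_i})^2\le\mathrm{KL}(\hat p\|p)$. Since $L\ge N$,
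$$
\mathbb P[h(\hat p,p)\ge\delta]\le2^Ne^{-3L}\le\alpha^2.\tag{8}
$$

**False alarms.** A calibration frame satisfies (5) with $b=1$ and $x=\log(120nN^2)\lesssim N$. The probability that any calibration frame fires is therefore at most $0.1$.

Sum the variance bound of Proposition 2 over an orthonormal basis of Hermitian matrices. Projection onto the states does not increase the distance to $\rho_0$, so
$$
\mathbb E\|\hat\sigma-\rho_0\|_2^2\le\frac{102N^2}{36N^2m}.
$$
By Markov's inequality and $L\ge N$, we have $\sqrt N\|\hat\sigma-\rho_0\|_2\le2\delta$ except with probability $0.12$.

On this event, $\|\hat\sigma-\rho_0\|_1\le2\delta<\varepsilon/2$, so there is no alarm from the check on $\hat\sigma$. In any basis, the distributions $p$ of $\rho_0$ and $q$ of $\hat\sigma$ also satisfy $h(p,q)\le\frac{\sqrt N}2\|p-q\|_2\le\delta$. By (8), each later frame then causes an alarm with probability at most $\alpha^2$. The total is at most $0.22+2\alpha$, which proves (2).

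**Detection.** A post-change calibration frame fires with probability at least $0.9$. Consider a later post-change frame, and write $\rho=\rho_1$ and $\Delta=\rho-\hat\sigma$. Since the detector has not stopped, some $i$ satisfies $\operatorname{Tr}(O_i\Delta)\ge\varepsilon/2$, whatever the earlier record was.

*Stage 1.* For a unit vector $u$, put $w=(\rho+\eta I)^{-1/2}u$. The matrices $\pm ww^\dagger$ have norm at most $1/\eta$ and satisfy
$$
v(\pm ww^\dagger)\le\frac2\eta+\frac{100}{\sqrt k\,\eta^2}.
$$
Apply Proposition 2 to them with $x=7N$, for all $u$ in a $\frac14$-net of the unit sphere of size at most $9^{2N}$. We have $N/(m\sqrt k\,\eta^2)=C_1^{-2}$ and $N/(m\eta)\le C_1^{-1}$. For large $C_1$, all the deviations are therefore at most $1/4$, with probability at least $0.9$.

The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on such a net. Thus
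$$
\big\|(\rho+\eta I)^{-1/2}(\hat\rho-\rho)(\rho+\eta I)^{-1/2}\big\|\le1/2.
$$
So $\rho$ itself is a solution of (6), and the chosen solution satisfies $\rho+\eta I\preceq2(\hat\rho+\eta I)\preceq3(\tilde\rho+\eta I)$. Condition on a first stage for which this holds. Since $I\preceq N\Omega$,
$$
R:=\rho+\hat\sigma+2I/N\preceq(3+2\eta N)\,\Omega\preceq C(1+\sqrt\beta)\,\Omega.\tag{9}
$$
Together with (7) and $N/\sqrt k>1$, this gives, for all Hermitian $Y$,
$$
v(Y)\le C\,\frac N{\sqrt k}\operatorname{Tr}(\Omega Y^2).\tag{10}
$$

*Stage 2.* The map $\mathcal L$ is self-adjoint for the Hilbert–Schmidt inner product. Its eigenvalues are at least $1/N$, and $\langle Y,\mathcal LY\rangle=\operatorname{Tr}(\Omega Y^2)$. Write $A=A_0+X$ with
$$
A_0=\mathcal L^{-1}\Delta,\qquad X=\mathcal L^{-1}(\hat\rho'-\rho),\qquad \chi=\operatorname{Tr}(A_0\Delta)=\operatorname{Tr}(\Omega A_0^2).
$$
Cauchy–Schwarz gives $\operatorname{Tr}(O_i\Delta)^2\le\operatorname{Tr}(\Omega O_i^2)\,\chi\le3\chi$, so $\chi\ge\varepsilon^2/12$.

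The matrix $X$ has mean zero. By Proposition 2 and (10),
$$
\mathbb E\operatorname{Tr}(YX)^2\le\frac{v(\mathcal L^{-1}Y)}m\le\frac{C\beta}{N^2}\langle Y,\mathcal L^{-1}Y\rangle\le\frac{C\beta}N\|Y\|_2^2.\tag{11}
$$
For $Y=\Delta$, the middle bound and (7) give variance at most $C\chi^2/C_0$. Hence $\operatorname{Tr}(A\Delta)\ge\chi/2$ with probability at least $0.95$.

The last bound in (11) extends to $\mathbb E|\operatorname{Tr}(YX)|^2$ for every complex matrix $Y$, by splitting $Y$ into Hermitian and anti-Hermitian parts. Summing over $Y=ue_j^\dagger$ gives $\mathbb E\|Xu\|^2\le C\beta$ for every unit vector $u$. Since $\operatorname{Tr}R=4$, Markov's inequality gives $\operatorname{Tr}(RX^2)\le C\beta$ with probability at least $0.95$. On this event, $A^2\preceq2A_0^2+2X^2$ and (9) yield
$$
\operatorname{Tr}(RA^2)\le C\big(\chi(1+\sqrt\beta)+\beta\big).
$$

*Stage 3.* Let $a_j$ be the eigenvalues of $A$, and let $p$ be the distribution of $\rho$ in the chosen eigenbasis. Factoring $p_j-q_j$ as a difference of squares and applying Cauchy–Schwarz,
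$$
\operatorname{Tr}(A\Delta)^2=\Big(\sum_ja_j(p_j-q_j)\Big)^2\le2h(p,q)^2\sum_ja_j^2\,(p_j+q_j+2/N)=2h(p,q)^2\operatorname{Tr}(RA^2).
$$
On the events above, it follows that
$$
h(p,q)^2\ge\frac{c\chi^2}{\chi(1+\sqrt\beta)+\beta}\ge\frac{c\,\varepsilon^4}{\varepsilon^2+\beta}.
$$
The second step uses monotonicity in $\chi$ and $\varepsilon^2\sqrt\beta\le\varepsilon^2+\beta$. Therefore
$$
m\,h(p,q)^2\ge c\min\Big\{m\varepsilon^2,\ \frac{m^2\varepsilon^4\sqrt k}{N^3}\Big\}\ge cC_0L,
$$
where $c$ does not depend on $C_0$. For large $C_0$, this gives $h(p,q)\ge3\delta$. By (8), the frame ends in an alarm with probability at least $0.8-\alpha^2\ge1/2$. This proves the upper bound in (b).

### B.3 Protocol 3

Stage 3 satisfies (5) with $x=\log(4nK^2)\lesssim N^2\log(1/\varepsilon)$.

**Detection.** An orthonormal Hermitian basis $\{Y_a\}$ satisfies $\sum_aY_a^2=NI$. Proposition 2 therefore gives
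$$
\mathbb E\|\hat\rho-\rho_1\|_1^2\le N\,\mathbb E\|\hat\rho-\rho_1\|_2^2\le\frac{102N^3}{m\sqrt k}.
$$
With probability at least $0.9$, we have $\|\hat\rho-\rho_1\|_1\le\varepsilon/20$, and hence $\|\kappa-\rho_1\|_1\le3\varepsilon/20$. Then $\kappa$ is suspect. Whichever $A$ is used, its mean exceeds the confirmation threshold by at least $\varepsilon/10$. By Hoeffding's inequality, the frame is confirmed with probability at least $0.9$. Stage 3 fires with probability at least $0.9$, so an alarm occurs with probability at least $0.7$.

**False alarms.** For each suspect $\kappa$, fix $A_\kappa\in\mathcal A$ within $\varepsilon/20$ of some $O_i$ with $\operatorname{Tr}(O_i\kappa)\ge3\varepsilon/4$. Its confirmation threshold is at least $9\varepsilon/20$, while its mean on $\mathcal S_0$ is at most $\varepsilon/20$. By Hoeffding's inequality, a frame that uses $(\kappa,A_\kappa)$ is confirmed with conditional probability at most $\alpha^2$.

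Except with probability $2\alpha$, no such frame is confirmed by time $2/\alpha$. In that case the pointer of a suspect $\kappa$ never moves past $A_\kappa$, so at most $K^2$ frames are both suspect and confirmed. In each of the first $K^2$ suspect and confirmed frames, stage 3 uses fresh systems and fires with conditional probability at most $ne^{-x}=1/(4K^2)$. The probability in (2) is thus at most $2\alpha+1/4$. This proves the upper bound in (c). ∎

## Appendix C: Proof of Proposition 3

Let $\pi$ be Haar measure on $SU(N)$, with the Hilbert–Schmidt Riemannian metric. The Ricci curvature is $N/2$. The Bakry–Émery criterion, Herbst's argument [22] and the Otto–Villani theorem [23] give
$$
\operatorname{Ent}_\pi(f)\le\frac1N\int\frac{|\nabla f|^2}f\,d\pi,\qquad
\log\mathbb E_\pi e^{s(F-\mathbb EF)}\le\frac{s^2\operatorname{Lip}(F)^2}N,\qquad
\mathsf W_2(\mu,\pi)^2\le\frac4N\mathrm{KL}(\mu\|\pi).\tag{12}
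$$
Here $f$ is smooth and positive, $F$ is Lipschitz, and $\mathsf W_2$ is the quadratic Wasserstein distance.

We have $\|O_U-O_V\|_2\le2\operatorname{dist}(U,V)$. Thus $V\mapsto\operatorname{Tr}(O_UO_V)$ is $2\sqrt N$-Lipschitz. It has mean zero, so
$$
\mathbb E_V\,e^{s\operatorname{Tr}(O_UO_V)}\le e^{4s^2}.\tag{13}
$$

The first claim of the proposition follows from data processing and $D(\rho_U\|I/N)\le\theta^2$.

**Mutual information.** Put $\mathcal I=\mathbb E_U\mathrm{KL}(P_U\|\bar P)$. We use [14, Theorem 8.1]: for any POVM on $b$ copies of a full-rank state $\rho$, the Fisher information matrix, in orthonormal coordinates on the traceless Hermitian matrices, has trace at most $2b^{3/2}/\lambda_{\min}(\rho)^2$.

Here $\lambda_{\min}(\rho_U)\ge1/(2N)$, and $U\mapsto\rho_U$ is $(2\theta/N)$-Lipschitz. The Fisher information of one block about $U$ therefore has trace at most $32\theta^2b^{3/2}$. The conditional scores of successive blocks are martingale differences, so the trace for the whole record is at most $32\theta^2m\sqrt k$.

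Apply the first inequality in (12) to $f_x(U)=(dP_U/dP_0)(x)$ and integrate over $x\sim P_0$. The left side becomes $\mathcal I$. The right side becomes the average Fisher trace divided by $N$. Hence $\mathcal I\le32\Gamma$.

**Evidence against $P_0$.** If $k\ge N^2$, then $m\theta^2\le\Gamma$ and the remaining claims follow from the first. Assume $k<N^2$. We have
$$
\mathbb E_U\mathrm{KL}(P_U\|P_0)=\mathcal I+\mathrm{KL}(\bar P\|P_0).\tag{14}
$$

Consider a block of length $b$, and let $\mu$ be the posterior of $U$ before it is measured. Put $\omega_\mu=\int\rho_U^{\otimes b}d\mu(U)$, and define $\omega_\pi$ likewise. Let $p,q,r$ be the outcome laws of this block's POVM on $\omega_\mu$, $\omega_\pi$ and $(I/N)^{\otimes b}$. Then $p$ and $r$ are the conditional outcome laws under $\bar P$ and $P_0$. The Donsker–Varadhan inequality, applied to $\log(q/r)$, gives
$$
\mathrm{KL}(p\|r)\le2\,\mathrm{KL}(p\|q)+\log\int\frac{q^2}r.\tag{15}
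$$

For the first term, note that $\log\rho_U$ equals $\operatorname{artanh}(\theta)\,O_U$ plus a multiple of $I$ that does not depend on $U$. Hence
$$
D(\rho_U\|\rho_V)=\frac{\theta\operatorname{artanh}\theta}{2N}\|O_U-O_V\|_2^2\le\frac{2.2\,\theta^2}N\operatorname{dist}(U,V)^2.
$$
Couple $\mu$ and $\pi$ optimally. Data processing, joint convexity of $D$, and the last inequality in (12) give
$$
\mathrm{KL}(p\|q)\le D(\omega_\mu\|\omega_\pi)\le\frac{9b\theta^2}{N^2}\mathrm{KL}(\mu\|\pi).
$$

For the second term, use $\operatorname{Tr}(M\omega)^2\le\operatorname{Tr}(M)\operatorname{Tr}(M\omega^2)$ for $M\succeq0$, and then (13). With $U,V$ independent,
$$
\int\frac{q^2}r\le N^b\operatorname{Tr}(\omega_\pi^2)=\mathbb E\Big(1+\frac{\theta^2}N\operatorname{Tr}(O_UO_V)\Big)^b\le e^{4b^2\theta^4/N^2}.
$$

Now sum (15) over the blocks, with lengths $b_j$ and preceding posteriors $\mu_j$. Let $\mu_*$ be the final posterior. Under $\bar P$, the posteriors form a martingale. By convexity, $\mathrm{KL}(\mu_j\|\pi)$ is at most the conditional expectation of $\mathrm{KL}(\mu_*\|\pi)$ given the record before block $j$. That record determines $b_j$, and $\sum_jb_j\le m$. Therefore
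$$
\mathbb E\sum_jb_j\,\mathrm{KL}(\mu_j\|\pi)\le m\,\mathbb E\,\mathrm{KL}(\mu_*\|\pi)=m\,\mathcal I.
$$
The chain rule now yields
$$
\mathrm{KL}(\bar P\|P_0)\le\frac{18m\theta^2}{N^2}\,\mathcal I+\frac{4mk\theta^4}{N^2}\le576\,\Gamma\,\frac{m\theta^2}{N^2}+4\Gamma.
$$
With (14), this proves the adaptive bound.

For a non-adaptive device, $\mathrm{KL}(P_U\|P_0)$ is additive over blocks given the seed. Apply the argument to each block separately. Then $\mu=\pi$, so the first term in (15) vanishes, and the sum is at most $36\Gamma$. ∎

## Appendix D: Proof of the Lower Bounds in Theorem 1

Fix a device and a number $\tau$ such that every single observable has a detector satisfying (2) with delay at most $\tau$. Then $\tau\ge1$. Put $m=\lceil2\tau\rceil\le3\tau$.

By (3), every claimed lower bound is $O(NL/\varepsilon^2)=O(\alpha^{-1/2})$. We may therefore assume $m\le\alpha^{-1/2}$. Cut time into windows of length $m$. The first $J=\lfloor2\alpha^{-1/2}\rfloor$ windows end by time $2/\alpha$, and $\log J\ge L/2$.

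We use three observations.

1. If the change occurs at the start of a window and the detector has not yet stopped, it stops within that window with probability at least $1/2$. This is Markov's inequality applied to (1).
2. If an event has probability at least $a$ under $P$ and probability $p$ under $Q$, then $\mathrm{KL}(P\|Q)\ge a\log(1/p)-\log2$.
3. Given the record and the states before a window, whatever the device holds is an ancilla in a fixed state. Within the window it therefore acts as a $k$-copy device on at most $m$ systems, non-adaptive if the original device is. For every $k$, including $k=\infty$, it also acts as a single POVM on $m$ systems, which is a non-adaptive $m$-copy device.

**Stationary model.** Take $\theta=\varepsilon$ and the observable $O_U$. Then $I/N\in\mathcal S_0$ and $\rho_U\in\mathcal S_1$.

Let $p_j$ be the probability that the detector for $O_U$ stops in window $j$ when all states are $I/N$. Then $\sum_jp_j\le1$. If instead the state changes to $\rho_U$ at the start of window $j\le J$, that probability is at least $1/4$, by (2) and observation 1.

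Let $D_j(U)$ be the relative entropy of the changed record with respect to the unchanged record, up to the end of window $j$. Observation 2 and Jensen's inequality give, for every $U$,
$$
\frac1J\sum_{j\le J}D_j(U)\ge\frac14\log J-\log2\ge\frac L{12}.
$$
The quantity $D_j(U)$ depends on the device but not on the detector, and the record before window $j$ has a law that does not depend on $U$. Average over $U$, and apply Proposition 3 conditionally on that earlier record, in both forms of observation 3. This gives
$$
L\lesssim m\varepsilon^2,\qquad L\lesssim\frac{\varepsilon^2m^{3/2}}N,\qquad L\lesssim\frac{\varepsilon^2m\sqrt k}N+\frac{\varepsilon^4m^2\sqrt k}{N^3},
$$
the last for finite $k$. The first two inequalities give $m\gtrsim B$. The third gives the remaining term in (b). For a non-adaptive device its second summand is absent, which gives (a).

Stationary streams are admissible in the drifting model, so these bounds hold there too.

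**Drifting model.** It remains to show that $m\gtrsim N\min\{L,N^2\}/(\sqrt k\,\varepsilon^2)$ for finite $k$. For $N<64$, this follows from $m\gtrsim L/\varepsilon^2$. Assume $N\ge64$.

Take $\theta=4\varepsilon$ and the observable $(O_U-2\varepsilon I)/2$. Then $\rho_U\in\mathcal S_1$. Also, $\rho_V\in\mathcal S_0$ unless $\operatorname{Tr}(O_UO_V)>N/2$. By (13), this exception has Haar probability at most $e^{-N^2/64}$.

Let $J'=\min\{J,\lfloor e^{N^2/64}/4\rfloor\}$. Define a random reference stream whose systems in window $j\le J'$ have state $\rho_{V_j}$, with independent Haar matrices $V_j$, and whose later systems have state $I/N$. Its law does not depend on $U$. For each $U$, it is admissible with probability at least $3/4$. By (2), it is both admissible and free of alarms through window $J'$ with probability at least $3/8$.

If the state changes to $\rho_U$ at the start of window $j\le J'$, the detector thus stops in that window with probability at least $3/16$. Under the reference stream, the probabilities of stopping in the different windows sum to at most one.

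Let $D_j(U)$ now be the relative entropy between the changed and reference laws of $V_1,\dots,V_{j-1}$ and the record through window $j$. As before,
$$
\frac1{J'}\sum_{j\le J'}D_j(U)\ge\frac3{16}\log J'-\log2\gtrsim\min\{L,N^2\}.
$$
Given the earlier matrices and record, the two laws of window $j$ are $P_U$ and $\bar P$. Proposition 3 therefore gives $\mathbb E_UD_j(U)\lesssim\varepsilon^2m\sqrt k/N$, which proves the lower bound in (c). ∎

## Appendix E: Proof of Theorem 2

Take $\theta=\varepsilon$, the observable $O_U$, and windows of length $m=\lceil2\tau\rceil$, as in Appendix D. We may assume $m\le\alpha^{-1/2}$ and $m\varepsilon^2\le c_0N^2$ for a small absolute constant $c_0$, since otherwise the claim holds. The subscript $0$ refers to the stream with all states $I/N$.

**A moment bound.** Let $\omega_t$ be the POVM effect observed at time $t$, normalized to have trace one. Then $\mathbb E_0[\omega_t\mid H^{t-1}]=I/N$. The likelihood ratio of window $j$ is
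$$
\Lambda_j=\prod_t(1+\varepsilon y_t),\qquad y_t=\operatorname{Tr}(\omega_tO_U)\in[-1,1],
$$
where $t$ ranges over the window. Each $y_t$ has conditional mean zero under $\mathbb P_0$. Put $Q^2=\sum_t\mathbb E_0[y_t^2\mid H^{t-1}]$.

There is an absolute $C_2$ with $(1+u)^{12}\le1+12u+C_2u^2$ for $|u|\le1/8$. Hence $\mathbb E_0[\Lambda_j^{12}e^{-C_2\varepsilon^2Q^2}]\le1$, and Cauchy–Schwarz gives $\mathbb E_0\Lambda_j^6\le\mathbb E_0\,e^{C_2\varepsilon^2Q^2}$.

Under $\mathbb P_0$ the record is independent of $U$, so fix the record. Then $Q$ is a seminorm evaluated at $O_U$. Since $\operatorname{Tr}(\omega Y)^2\le\operatorname{Tr}(\omega Y^2)$, this seminorm is at most $\sqrt{m/N}\,\|\cdot\|_2$. So $Q$ is $2\sqrt{m/N}$-Lipschitz in $U$. Also, $\mathbb E_UQ^2\le m/N$, because $\mathbb E_U\operatorname{Tr}(\omega O_U)^2\le1/(N+1)$ for every state $\omega$.

By (12), $Q-\mathbb E_UQ$ is sub-Gaussian with variance proxy $8m/N^2$. Using $Q^2\le2m/N+2(Q-\mathbb E_UQ)^2$ and taking $c_0$ small, we obtain
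$$
\mathbb E_U\mathbb E_0\Lambda_j^6\le2\,e^{2C_2m\varepsilon^2/N}.\tag{16}
$$

**From moments to run length.** Fix $U$. Let $R_j$ be the conditional second moment of $\Lambda_j$ under $\mathbb P_0$, given the record before window $j$. Suppose the detector has not stopped before that window. Under a change there, it stops within the window with probability at least $1/2$. By Cauchy–Schwarz, it does so under $\mathbb P_0$ with conditional probability at least $1/(4R_j)$. Consequently,
$$
\mathbf 1\{T>Jm\}\exp\Big(\sum_{j\le J}\frac1{4R_j}\Big),\qquad J\ge0,
$$
is a supermartingale under $\mathbb P_0$.

If $\sum_{j\le J}1/(4R_j)<\sqrt J$, then $J^{-1}\sum_{j\le J}R_j>\sqrt J/4$, by the arithmetic–harmonic mean inequality. Markov's and Jensen's inequalities therefore give, for $J\ge1$,
$$
\mathbb P_0[T>Jm]\le e^{-\sqrt J}+\frac{64}{J^{3/2}}\cdot\frac1J\sum_{j\le J}\mathbb E_0\Lambda_j^6.
$$
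Insert this into $1/\alpha\le\mathbb E_0T\le m\sum_{J\ge0}\mathbb P_0[T>Jm]$, average over $U$, and use (16). The result is
$$
1/\alpha\le340\,m\,e^{2C_2m\varepsilon^2/N}.
$$
Since $m\le\alpha^{-1/2}$ and $L\ge22$, it follows that $m\gtrsim NL/\varepsilon^2$. ∎
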